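# On Linear Network Coding Capacity: Uncomputability over Every Finite Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Cannons, Dougherty, Freiling and Zeger asked whether an algorithm can compute the linear coding capacity of a network. Kim bounded the linear coding capacity region from inside by a computable polytope and asked how good the bound is. We answer both questions. For every finite field $F$, no algorithm approximates the capacity of linear codes over $F$, with unrestricted block length, within any constant factor. This holds even for acyclic multiple unicast networks, and it remains true if the code may choose its own finite field. Consequently, every computable inner bound, including Kim's, can be off by an arbitrarily large factor.

Our main tool is a gap amplification theorem for systems of matrix equations whose errors are measured by rank. It lets us compress such a system while forcing the dimension of its approximate solutions to grow. Self-reference then encodes the halting problem.

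# 1 Introduction

Linear codes are the main constructive tool of network coding, and the rates they achieve form the linear coding capacity region. A search through longer and longer codes approaches this region from inside. We show that no algorithm can tell when the search has come close.

## 1.1 Network Coding Model

We follow [6, 16]. A *network* $\mathcal N$ is a finite directed acyclic multigraph with positive integer edge capacities $c(e)$, together with messages that are generated and demanded at specified nodes. It is a *multiple unicast* network if each message has one source and one receiver.

In a *$(\hat k,n)$ linear solution* over a finite field $F$, message $i$ is a vector in $F^{k_i}$. Edge $e$ carries $c(e)n$ linear functions of the data at its start node, and every demand is decoded exactly. The network is *vector-linearly solvable* over $F$ if it has such a solution with every $k_i=n$.

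The *linear coding capacity region* $\mathcal C_l(F)$ is the closure of the set of these vectors $\hat k/n$. The *linear coding capacity* $\lambda_F(\mathcal N)$ is the largest $\lambda$ with $(\lambda,\dots,\lambda)\in\mathcal C_l(F)$.

## 1.2 Previous Works

Cannons et al. [6] showed that the routing capacity is computable and raised the same question for linear codes. Kim [16] proved that the routing capacity region is a computable polytope. He also introduced the *semi-network linear coding capacity region*, a computable polytope inside $\mathcal C_l(F)$ obtained by packing scalar-linear solutions. He left open how well it approximates $\mathcal C_l(F)$ and how $\mathcal C_l(F)$ itself might be computed.

For codes of fixed dimension, hardness results are due to Lehman and Lehman [20] and Langberg and Sprintson [19]. For unrestricted dimension, several exact questions are undecidable:

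- multilinear and almost multilinear representability of matroids (Kühne and Yashfe [17, 18]);
- solvability of networks (Li [21]);
- membership in the closed entropy cone (Yashfe [30]).

These theorems do not exclude approximation, since equality can be undecidable even for numbers computable to any precision. The recent proof that linear rank cones are not polyhedral [31] does not exclude it either. Uncomputable capacities have recently been found in the different model of Gaussian networks [32].

## 1.3 Our Results

**Theorem 1.** *For every prime $p$, there is an algorithm that takes a Turing machine $\mathsf M$ and a rational $\varepsilon>0$ and outputs a multiple unicast network $\mathcal N$ such that:*

1. *if $\mathsf M$ halts, then $\mathcal N$ is vector-linearly solvable over every finite field of characteristic $p$;*
2. *if $\mathsf M$ does not halt, then $\lambda_F(\mathcal N)\le\varepsilon$ for every finite field $F$.*

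**Corollary 2.** *Fix a finite field $F$ and a rational $0<\varepsilon<1$.*

1. *No algorithm approximates $\lambda_F$, or $\sup_{F'}\lambda_{F'}$, within a constant factor. None approximates $\mathcal C_l(F)$ to a requested Hausdorff distance.*
2. *Suppose an algorithm assigns to each network a rational polytope inside $\mathcal C_l(F)$, such as Kim's. Then the polytope omits $(\varepsilon,\dots,\varepsilon)$ for some network that is vector-linearly solvable over $F$.*
3. *Suppose an algorithm lists valid upper bounds on $\lambda_F$. Then for some network with $\lambda_F\le\varepsilon$, it lists no bound below $1$.*

*Proof.* Apply Theorem 1 with a sufficiently small parameter. A counterexample to (1) or (2) would decide halting. A counterexample to (3) would enumerate the machines that do not halt. ∎

The plan of compression followed by self-reference comes from the proof of $\mathrm{MIP}^*=\mathrm{RE}$ [14], and the iteration of a fixed amplification step follows Dinur [9]. The soundness arguments of [14] use Hilbert space geometry, so finite fields require different ones. We develop tools in Chapter 2, prove the amplification theorem in Chapter 3, and prove Theorem 1 in Chapter 4. We use two substantial published theorems: the regularity theorem of Gromov and Schoen [13] and $\mathrm{IP}=\mathrm{PSPACE}$ [27].

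# 2 Almost Invariant Subspaces

In this chapter, we show how to replace an almost invariant subspace by a better one nearby.

## 2.1 Definitions

Fix $p$, and let $\Bbbk$ be the algebraic closure of $\mathbb F_p$. Vector spaces are finite-dimensional and over $\Bbbk$, although Lemmas 3 and 4 hold over any field. Unless stated otherwise, constants in $O(\cdot)$ depend only on $p$ and on the written length of the polynomials involved.

For subspaces $U,U'$ and an operator $x$, the *distance* and the *boundary* are
$$d(U,U')=\dim\frac{U+U'}{U\cap U'},\qquad \partial_xU=\dim\frac{U+xU}{U}=\dim\frac{U}{U\cap x^{-1}U}.$$
The boundary under a tuple is the maximum over its members.

A *$t$-isomorphism* is a linear map whose kernel and cokernel have dimension at most $t$. Two families of operators are *$t$-close* if some $t$-isomorphism $f$ satisfies $\operatorname{rk}(fx-x'f)\le t$ for all corresponding members $x,x'$.

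We freely use three consequences of dimension counting.

* Moving $U$ by distance $t$, or $x$ by rank $t$, changes $\partial_xU$ by $O(t)$. Boundary is subadditive under sums and intersections of subspaces, and under sums and products of operators. If $\operatorname{rk}(fx-x'f)\le t$, then taking an image or preimage under $f$ increases boundary by at most $t$.
* If $B\subseteq A$ both have boundary at most $t$, then the operators induce operators on $A/B$, defined up to rank $O(t)$. The rank of a polynomial in them grows by at most $O(t)$. Moving $A$ and $B$ by distance $t$ gives an $O(t)$-close family.
* A subspace $U\subseteq V\oplus V'$ defines an isomorphism $\operatorname{pr}_VU/(U\cap V)\to\operatorname{pr}_{V'}U/(U\cap V')$. It intertwines the operators induced by $x$ and $x'$ up to rank $O(\partial_{x\oplus x'}U)$.

## 2.2 Properties

The first lemma is a form of the Harder–Narasimhan filtration.

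**Lemma 3.** *Let $Z$ be a random subspace of $V$ with finitely many values. There are subspaces $M_\theta$, $0<\theta<1$, such that:*

1. *$d(M_\theta,U)\le6\,\mathbb E\,d(Z,U)$ for every $U$ and every $\theta\in[1/3,2/3]$;*
2. *$\int_0^1\partial_xM_\theta\,d\theta\le\mathbb E\dim Z/(Z\cap x^{-1}Z')$ for every operator $x$ and every $Z'$ with the same law as $Z$.*

*Proof.* The function $f_\theta(U)=\mathbb E\dim(Z\cap U)-\theta\dim U$ is supermodular, so it has a largest maximizer $M_\theta=M_\theta(Z)$. Replacing $Z$ by the constant $U$ changes $f_\theta$ by at most $\mathbb E\,d(Z,U)$. Thus $f_\theta(M_\theta)\ge f_\theta(U)$ gives (1).

The function $\max f_\theta$ falls from $\mathbb E\dim Z$ to $0$ with slope $-\dim M_\theta$. Hence $\int_0^1\dim M_\theta\,d\theta=\mathbb E\dim Z$.

Suppose $xZ_1\subseteq Z_2$ always. Put $M_i=M_\theta(Z_i)$ and $N=M_1\cap x^{-1}M_2$. Then $x$ identifies $M_1/N$ with $(M_2+xM_1)/M_2$. It also embeds $(Z_1\cap M_1)/(Z_1\cap N)$ in $(Z_2\cap(M_2+xM_1))/(Z_2\cap M_2)$. So passing from $M_2$ to $M_2+xM_1$ gains at least as much as passing from $N$ to $M_1$, which is nonnegative. Therefore $xM_1\subseteq M_2$.

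Now let $Z_0=Z\cap x^{-1}Z'$. Both $M_\theta(Z_0)$ and $xM_\theta(Z_0)$ lie in $M_\theta$, and the integral formula gives (2). ∎

Part (1) of the next lemma is of the type studied in [15], and part (3) is a version of Flanders' theorem [10].

**Lemma 4.** *Let $G$ be a finite group acting linearly on $V$ and $V'$, and let $g\in G$ be uniform.*

1. *Every $U\subseteq V$ is within $O(\mathbb E\,\partial_gU)$ of an invariant subspace.*
2. *If $V$ and $V'$ are semisimple, then every $f:V\to V'$ is within rank $O(\mathbb E\operatorname{rk}(gf-fg))$ of an intertwiner.*
3. *Let $T$ be an additive map from a finite abelian group to $\operatorname{Hom}(V,V')$, of average rank $\delta$. There are $D\subseteq V$ of codimension $O(\delta)$ and $D'\subseteq V'$ of dimension $O(\delta)$ with $T(a)D\subseteq D'$ for all $a$.*

*Proof.* For (1), use Lemma 3 with $Z=gU$.

For (2), apply (1) to the graph of $f$ to get $U'$. An invariant complement of $U'\cap V'$ in $U'$ is the graph of an intertwiner on a submodule. Extend it by zero.

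For (3), let $a$ act by $(v,v')\mapsto(v,v'+T(a)v)$, and choose an invariant $U'$ near $V$. Take $D=U'\cap V$ and $D'=U'\cap V'$. ∎

A *random word of depth $k$* has length uniform in $\{1,\dots,k\}$ and independent uniform letters. The next proof adapts the martingale argument of Mendel and Naor [24].

**Lemma 5.** *Let $\sigma$ be a tuple of invertible operators containing the identity. Suppose $\mathbb E\,\partial_wU\le\delta$ for a random word $w$ of depth $k$. Then some $U'$ satisfies $d(U,U')\le36\delta$ and $\partial_\sigma U'\le C\delta/\sqrt k$, where $C$ depends only on $|\sigma|$.*

*Proof.* Any two decreasing real-indexed filtrations of the space are split by a common basis. Their distance is the Euclidean distance between their weight vectors in that basis. The resulting metric space is a line times the cone over a spherical building, so it is a complete CAT(0) space [5]. In such a space, the barycenter $b$ of a random point $Y$ satisfies [28]
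$$\mathbb E\,|z,Y|^2\ge|z,b|^2+\mathbb E\,|b,Y|^2\quad\text{for all }z.$$

Let $\phi_0$ have weight $1$ on $U$ and weight $0$ on the quotient, so that $|\phi_0,w\phi_0|^2=2\partial_wU$. Let $\phi_{t+1}$ be the barycenter of the points $s\phi_t$, $s\in\sigma$, and put $e_t=\mathbb E_s|\phi_{t+1},s\phi_t|^2$. Iterating the inequality over a word $w$ of length $j$ gives
$$\mathbb E|\phi_0,w\phi_0|^2\ge|\phi_0,\phi_j|^2+\sum_{t<j}e_t.$$
Averaging over $j$, we find $t\le k/2$ with $|\phi_0,\phi_t|^2+ke_t/2\le4\delta$.

Let $U_\theta$ be the part of $\phi_t$ of weight at least $\theta$. For $\theta\in[1/3,2/3]$, it is within $36\delta$ of $U$.

Let $a_i,b_i$ be the weights of $\phi_t,s\phi_t$ in a common basis. Then $\sum(a_i-b_i)^2\le4|\sigma|e_t$, and only $O(\delta)$ of the $a_i$ lie in $[1/4,3/4]$. Hence
$$\int_{1/3}^{2/3}d(U_\theta,sU_\theta)\,d\theta\le\sum_{a_i\in[1/4,3/4]}|a_i-b_i|+12\sum_i(a_i-b_i)^2=O(|\sigma|\delta/\sqrt k).$$
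Sum over $s$ and choose $\theta$. ∎

The next lemma is a robust version of realization by Hankel matrices [11]. Let $\mathcal A$ be a finite subspace, containing $1$, of an algebra over a finite subfield of $\Bbbk$. Put $R=|\mathcal A|$. Let $\mathbf a$ be the $R\times R$ diagonal matrix listing the elements of $\mathcal A$, and let $\mathbf b$ be a uniform $R\times R$ matrix over $\mathcal A$. Linear maps are applied to matrices entrywise.

**Lemma 6.** *Let $y$ be a linear map from the span of $\mathcal A\mathcal A$ to $\operatorname{End}(V)$ with*
$$\mathbb E\operatorname{rk}\big(y(\mathbf a)y(\mathbf b)-y(\mathbf{ab})\big)\le R\delta,\qquad\operatorname{rk}(y(1)-1)\le\delta.\tag{2.1}$$
*There are $D,D'\subseteq V$, of codimension and dimension $O(\delta)$ respectively, with the following property. Put*
$$\operatorname{ev}(b\otimes v)=y(b)v+D',\qquad K=\{\xi\in\mathcal A\otimes D:\operatorname{ev}(a\xi)=0\text{ for all }a\in\mathcal A\}.$$
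*Then both maps in $D\to(\mathcal A\otimes D)/K\to V/D'$ are $O(\delta)$-isomorphisms. If $\mathcal A$ is a subalgebra, then $y$ is $O(\delta)$-close to a representation of $\mathcal A$.*

*Proof.* Let $e(a,b)=y(a)y(b)-y(ab)$. The error matrix $(e(a,b_{aj}))_{a,j}$ is additive in $\mathbf b$. Lemma 4(3) gives $\mathbf D,\mathbf D'\subseteq V^R$, of codimension and dimension $O(R\delta)$.

Some coordinate projection $D$ of $\mathbf D$ has codimension $O(\delta)$. The intersections $D'_a$ of $\mathbf D'$ with the coordinate spaces have average dimension $O(\delta)$. Taking $\mathbf b$ with a single nonzero entry shows that $e(a,b)D\subseteq D'_a$ for all $a,b$.

Thus the maps $e(a,\cdot):\mathcal A\otimes D\to V$ have average rank $O(\delta)$. They are additive in $a$. By Lemma 4(3) again, they all send one subspace of codimension $O(\delta)$ into one subspace $D'$ of dimension $O(\delta)$. The intersection of the former with the kernel of $b\otimes v\mapsto y(b)v$ lies in $K$. So $K$ has codimension at most $\dim V+O(\delta)$.

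The composite $D\to V/D'$ is induced by $y(1)$ and has rank $\dim V-O(\delta)$. This proves the first assertion. For the second, $K$ is a submodule and $\operatorname{ev}(b(1\otimes v))=y(b)v+D'$. ∎

## 2.3 Rigid Tuples

We derive the following theorem in Appendix A by the method of Gromov and Schoen.

**Theorem 7.** *There are a prime $\ell\ne p$, a group $\Gamma$ with a finite generating set $S$, and a constant $\kappa_0$ with two properties.*

1. *In every representation of $\Gamma$ over a finite field, every subspace $U$ is within $\kappa_0\,\partial_SU$ of an invariant subspace.*
2. *The finite $\ell$-group quotients of $\Gamma$ have irreducible representations over $\Bbbk$ of unbounded degree.*

Call a tuple $\sigma$ on $E$ *$\kappa$-rigid* if, for every $W$, every $U\subseteq E\otimes W$ is within $\kappa\,\partial_\sigma U$ of a product $E\otimes U_0$.

A rigid tuple generates $\operatorname{End}(E)$. By considering graphs, an operator commuting with it up to rank $\delta$ is within rank $O(\kappa\delta)$ of some $1\otimes x$. Rigid tuples on $E$ and $E'$ together form an $O(\kappa^2)$-rigid tuple on $E\otimes E'$.

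To *evaluate* a monomial matrix is to compute the image of a given basis vector.

**Proposition 8.** *There are a power $D_0$ of $\ell$ and a finite field $F_0\subset\Bbbk$ such that, for every $j\ge1$, the space $\Bbbk^{D_0^j}$ has an $O(1)$-rigid tuple of $O(1)$ invertible monomial matrices over $F_0$. They can be evaluated in space $O(j^2)$.*

*Proof.* Put $d=|S|+2$ and let $k$ be a large constant. Choose a representation $E_0$ from Theorem 7(2) of degree $D_0\ge kd^k$. An irreducible representation of an $\ell$-group over $\Bbbk$ is monomial and has degree a power of $\ell$. By Theorem 7(1), $S$ is $\kappa_0$-rigid on $E_0$.

Our tuple on $E_0^{\otimes j}$ consists of $S$ acting on the first factor, the identity, and one further matrix $X_j$. Put $X_1=1$. Let $X_{j+1}$ be block diagonal, with $D_0$ blocks that are words in the $j$-th tuple. Choose the words so that at least half of the blocks reproduce the law of a random word of depth $k$.

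Suppose the $j$-th tuple is $\kappa_j$-rigid, and $U$ has boundary $\delta$ under the next one. Then $U$ is within $\kappa_0\delta$ of some $E_0\otimes U_1$. The boundary under $X_{j+1}$ gives $\mathbb E\,\partial_wU_1=O(\delta/D_0)$. Lemma 5 now yields $\kappa_{j+1}\le C+C\kappa_j/\sqrt k$, with $C$ independent of $k$ and $D_0$. For $k\ge4C^2$, the $\kappa_j$ are bounded. Evaluation is a recursion of depth $j$. ∎

Enlarge $F_0$ to contain a primitive $\ell$-th root of unity $\omega$, and let $\zeta$ generate $F_0^\times$.

# 3 Gap Amplification

In this chapter, we reduce the error of a system of matrix equations at a small cost in size. The equations may contain known monomial matrices, which we remove in Chapter 4.

## 3.1 Definitions

A *register of length $N$* is a space $E$ with basis indexed by $\mathbb F_\ell^N$, where $\ell^N$ is a positive power of $D_0$. We write $\sigma_E$ for its tuple from Proposition 8.

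**Definition (System).** A *system* consists of

1. a register $E$;
2. *oracles*, which are invertible monomial matrices over $F_0$ on $E$ and include $\sigma_E$;
3. *unknowns*;
4. *relations*, which are noncommutative polynomials over $F_0$ in the oracles and unknowns.

Its *shape* is the list of symbols and relations, and its *size* is the written length of the shape.

An *assignment* interprets the unknowns as operators on $E\otimes W$ for some $W\ne0$. Its *dimension* is $\dim(E\otimes W)$. Its *defect* is the largest rank of a relation divided by the dimension. The system is *solvable* if some assignment has defect $0$.

An *indexed system* also has one family of unknowns $(t_i)_{i\in T}$. Each of its relations is a template with a finite list of instances. An instance selects an index for each occurrence of $t$, and an invertible monomial matrix for each occurrence of an oracle. The rank of a template is the average over its instances. The indexed system is *$c$-balanced*, where $c\ge1$, if at each occurrence every index is selected with frequency at most $c/|T|$.

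**Lemma 9 (Packing).** *A $c$-balanced indexed system can be converted into a system whose shape depends only on the templates. Solvability is preserved. An assignment of the new system with defect $\eta$ gives an assignment of the old one with defect $O(c\eta)$ and no larger dimension.*

*Proof.* Choose a register $I$ whose basis contains $T$, with $\dim I\le D_0|T|$. Choose a register $I'$ of dimension at least $\dim I$ and at least $c$ times the length of every instance list. The new register is $I\otimes I'\otimes E$.

Replace the family by one unknown $\mathbf t$, intended to be $\bigoplus_i1_{I'}\otimes t_i$. Require it to commute with $\sigma_{I'}$ and with $\operatorname{diag}(\omega^{\langle i,i'\rangle})$, where the pairing uses the initial coordinates of $i'$. Require the other unknowns to commute with $\sigma_{I\otimes I'}$.

For a template with $u$ instances, allot $\lfloor|T|\dim I'/(cu)\rfloor$ basis vectors of $I\otimes I'$ to each instance. This uses at least a fraction $1/(2cD_0)$ of the basis. At each occurrence of $t$, a given index is wanted by at most $\dim I'$ basis vectors. So a permutation conjugate of $\mathbf t$ supplies the wanted unknown at all of them.

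Substitute these conjugates into the template, and substitute block-diagonal monomial matrices for its oracles. Multiply by the projection onto the allotted vectors, which is an affine function of a diagonal oracle.

The intended assignment proves completeness. Conversely, rigidity and Lemma 4(2) put all unknowns into the intended form after changes of relative rank $O(\eta)$. Ranks then add over the blocks. ∎

**Theorem 10.** *There is a constant $L_0$ such that, for all integers $L\ge L_0$ and $A\ge1$, there are $m\ge2$, $\eta_0>0$, and a transformation $\mathcal S\mapsto\mathcal S^+$ of systems of size at most $L$ with the following properties.*

1. *$\mathcal S^+$ has a fixed shape of size $L_0$.*
2. *If $\mathcal S$ has register length $N$, then $\mathcal S^+$ has register length $mN+O_{L,A}(1)$. Its oracles can be evaluated using those of $\mathcal S$ and additional space $O_{L,A}(N^2)$.*
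3. *If $\mathcal S$ is solvable, so is $\mathcal S^+$.*
4. *Let $0<\eta\le\eta_0$. An assignment of $\mathcal S^+$ with defect at most $\eta$ and dimension $d$ gives one of $\mathcal S$ with defect at most $\eta/m^A$ and dimension at most $d/4$.*

## 3.2 Construction

We place $h$ copies of $\mathcal S$ on a register only $m$ times as long, with $h$ much larger than $m$. Their arrangement uses characteristic $\ell$, while the errors are subspaces in characteristic $p$. The matrices in the next lemma go back to Frankl and Wilson [12]. Their use in two characteristics is due to Alon [1] and, in index coding, to Lubetzky and Stav [22].

**Lemma 11.** *For all $A$ and $C$, there are $h,r$ and $m\ge2$ with $h\ge Crm^A$, vectors $u_1,\dots,u_h\in\mathbb F_\ell^m$, and linear forms $v_1,\dots,v_h$ with $v_i(u_i)=1$ and $v_i(u_j)=v_j(u_i)$, such that the following holds. Write $i\perp j$ if $v_i(u_j)=0$. Then any subspaces $B_1,\dots,B_h$ of a $\Bbbk$-space $B$ satisfy*
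$$\sum_i\dim\frac{B_i+\sum_{j\perp i}B_j}{\sum_{j\perp i}B_j}\le r\dim B.$$

*Proof.* Take a large power $q$ of $p$ and a power $q'$ of $\ell$ with $q\le q'\le\ell q$. Put $s=qq'-1$ and $h=2^s$. Index by $\{0,1\}^s$, and let $w_{ij}$ be Hamming distance. Let $P_{ij}\in\mathbb F_p$ indicate $q\mid w_{ij}$, and let $Q_{ij}\in\mathbb F_\ell$ indicate $q'\mid w_{ij}$.

By Lucas' theorem, $P_{ij}=\sum_{t<q}(-1)^t\binom{w_{ij}}t$. This is a polynomial of degree less than $q$ in the bits of $i$. Hence $\operatorname{rk}P\le r:=(s+1)^q$, and likewise $\operatorname{rk}Q\le m:=(s+1)^{q'}$. Both are $h^{o(1)}$. Factor $Q_{ij}=v_i(u_j)$.

If $i\ne j$ and $P_{ij}\ne0$, then $i\perp j$. So $P\otimes1$ induces a diagonal map $\bigoplus_jB_j\to\bigoplus_iB/\sum_{j\perp i}B_j$. Its rank is the left side of the inequality and is at most $r\dim B$. ∎

**Step 1: the copies.** Let $\mathbf E=E^{\otimes m}$, with basis $\mathbb F_\ell^m\otimes\mathbb F_\ell^N$. The splitting $\mathbb F_\ell^m=\langle u_i\rangle\oplus\ker v_i$ exhibits a tensor factor $E$ of $\mathbf E$. Let $\rho^{(i)}$ denote the oracle $\rho$ acting on that factor. It is monomial. For $i\perp j$, the two factors belong to a common tensor decomposition.

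The *letters of copy $i$* are symbols for the oracles, their inverses, and the unknowns of $\mathcal S$. Consider three kinds of relations:

- those of $\mathcal S$ in each copy;
- $\rho\rho^{-1}=1$ in each copy;
- for $i\perp j$, commutation of each letter of copy $i$ with each oracle letter of copy $j$.

Let $k$ be an integer chosen later, and put $J=k^2$. Let $\mathcal A_j$ be the space of polynomials over $F_0$ of degree at most $j$ in all the letters. Let $\mathcal I\subseteq\mathcal A_{2J}$ be spanned by the two-sided monomial multiples of these relations that have degree at most $2J$. Take $R,\mathbf a,\mathbf b$ as in Lemma 6 for $\mathcal A_J$. Let $w$ be a random word of depth $k$ in the identity and all the $\rho^{(i)}$.

**Step 2: a linear decoder.** Let $c_1,\dots,c_M$ be a basis of $\mathcal A_{2J}/\mathcal I$. On the exterior algebra of $F_0^M$, the contraction and wedge operators satisfy $\gamma_i\gamma_j^*+\gamma_j^*\gamma_i=\delta_{ij}$. Extend them by zero to a register $K_0$ of dimension at most $D_02^M$. Let $\pi$ project onto the exterior algebra. For $c\equiv\sum\alpha_ic_i$, put $\gamma(c)=\sum\alpha_i\gamma_i$.

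Choose a register $C_0$ with $R\le\dim C_0\le D_0R$, and put $G=C_0\otimes K_0$. For a matrix $\mathbf c$ over $\mathcal A_{2J}$, padded with zeros, $\gamma(\mathbf c)$ acts on $G$. A single polynomial is regarded as a scalar matrix. Let $G'$ be a second copy of $G$, and let $\Sigma$ swap the two.

**Step 3: the templates.** The register is $\mathbf E\otimes G\otimes G'$. The unknowns are $X$ and a family $t_b$ indexed by all $F_0$-matrices $b$ on $G$. Below, $b,b'$ are uniform matrices and $g,g'$ are uniform invertible matrices, all independent.

Since $|F_0|\ge3$, each matrix $c$ on $G$ is a sum $c'+c''$ of two invertible matrices. Fix such decompositions and abbreviate
$$[c]=t_{c'g}t_{g^{-1}}+t_{c''g}t_{g^{-1}},\qquad\hat y(\mathbf c)=[\pi]\big([\gamma(\mathbf c)]X+X[\gamma(\mathbf c)]\big)[\pi].$$
The templates are as follows.

* **(T1)** $X$ commutes with $\sigma_{C_0\otimes G'}$.
* **(T2)** $t_{b+b'}=t_b+t_{b'}$, $\;t_{b+1}=t_b+1$, $\;t_{gg'}=t_gt_{g'}$, and $t_{sb}=st_b$ for $s\in\sigma_G\cup\{\zeta\}$.
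* **(T3)** $t_b$ commutes with $\sigma_{\mathbf E\otimes G'}$ and with $\Sigma X\Sigma$.
* **(T4)** $\hat y(\mathbf a)\hat y(\mathbf b)=\hat y(\mathbf{ab})$, $\;\hat y(1)=[\pi]$, and $\hat y(w)=w[\pi]$.

At least a quarter of all matrices are invertible, so this indexed system is $4$-balanced. Let $\mathcal S^+$ be its packing.

## 3.3 Analysis

The templates do not depend on $\mathcal S$, $h$ or $k$, which gives (1). Every register other than $\mathbf E$ has dimension independent of $N$, and $w$ is evaluated by at most $k$ successive oracle calls. This gives (2).

For (3), a solution of $\mathcal S$ on $E\otimes W$ interprets all letters on $\mathbf E\otimes W$ and annihilates $\mathcal I$. Take $t_b=b$ and $X=\sum\gamma_i^*\otimes c_i$. Then $\hat y(c)=\pi\otimes c$, and all templates hold.

We prove (4) in two lemmas. Their $O(\cdot)$ constants are independent of $h$, $k$ and $N$.

**Lemma 12.** *There is $\eta_1>0$, depending only on $L$, $k$ and the data of Lemma 11, with the following property. An assignment of the indexed system with defect at most $\eta\le\eta_1$ and dimension $d$ gives a space $V=\mathbf E\otimes W'$ with $0<\dim V\le d/8$, and a linear map $y:\mathcal A_{2J}/\mathcal I\to\operatorname{End}(V)$. For $\delta=O(\eta)\dim V$, this map satisfies (2.1) and*
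$$\mathbb E\operatorname{rk}(y(w)-w)\le\delta.\tag{3.1}$$

*Proof.* Let $H=\mathbf E\otimes G\otimes G'\otimes W$ carry the assignment. By (T1) and rigidity, we may assume that $X$ acts trivially on $C_0\otimes G'$, at the cost of a constant factor in $\eta$. Then $X'=\Sigma X\Sigma$ commutes with every $b$.

The elements $\zeta$ and $\sigma_G$ generate the finite matrix ring of $G$. So (T2) implies $\operatorname{rk}(t_b-b)\le C'\eta d$, where $C'$ depends only on $G$. We must remove the dependence on $C'$.

Apply Lemma 3 to $Z=\{(t_gv,gv):v\in H\}$. By (T2) and (T3), each of the operators
$$t_{g'}\oplus g',\qquad X'\oplus X',\qquad s\oplus s\quad(s\in\sigma_G\cup\sigma_{\mathbf E\otimes G'})$$
sends a subspace of $Z$ into an identically distributed $Z'$, and that subspace has average codimension $O(\eta d)$. Choosing $\theta$, we obtain $U$ within $O(C'\eta d)$ of the diagonal. Its boundary under these operators is $O(\eta d)$, on average over $g'$ for the first.

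By rigidity, moving $U$ by $O(\eta d)$ makes it a product with the whole register. It is then invariant under all oracles, including $\Sigma$. Hence its boundary under $X\oplus X$ is also $O(\eta d)$.

Consider the subquotient of the second summand defined by $U$. It has the form $\mathbf E\otimes G\otimes G'\otimes W_1$, with $\dim W_1\ge\frac12\dim W$ if $\eta_1$ is small. Transport (T4) across $U$. On this subquotient, (T4) holds up to average rank $O(\eta d)$ with every $t_g$ replaced by $g$, and so with every $[c]$ replaced by $c$.

The induced $X$ can be taken trivial on $C_0\otimes G'$. Put $V=\mathbf E\otimes\pi K_0\otimes W_1$ and $y(c)=\pi(\gamma(c)X+X\gamma(c))\pi$. This map is exactly linear, and (T4) becomes (2.1) and (3.1). ∎

**Lemma 13.** *There is $C_1$, depending only on $p$ and $L$, such that for any data from Lemma 11, some $k$ has the following property. Suppose $V=\mathbf E\otimes W'$ and a linear map $y:\mathcal A_{2J}/\mathcal I\to\operatorname{End}(V)$ satisfy (2.1) and (3.1) with $0<\delta\le\dim V/k$. Then $\mathcal S$ has an assignment of dimension between $\frac12\dim V$ and $2\dim V$ in which every relation has rank at most $C_1\delta r/h$.*

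*Proof.* Otherwise, choose a counterexample for each $k$, and take limits along a nonprincipal ultrafilter. There are finitely many shapes, so we may fix one. Call a quantity *negligible* if its ratio to $\delta$ tends to $0$.

*Step 1: making the relations negligible.* Take $D$ and $\operatorname{ev}$ from Lemma 6. For $0\le j\le J$, put
$$P_j=\mathcal A_j\otimes D,\qquad N_j=\{\xi\in P_J:\operatorname{ev}(\mathcal A_j\xi)=0\}.$$
By that lemma, $N_0/N_J$ and $P_J/(P_0+N_J)$ have dimension $O(\delta)$. Hence some $j$ with $J/2\le j<J$ satisfies
$$\dim\frac{N_j}{N_{j+1}}+\dim\frac{P_j+N_J}{P_{j-L}+N_J}\le\tau,\qquad\tau=O(\delta/k^2).$$

Let $Y=P_j/(P_j\cap N_j)$, with quotient map $q$. A letter $s$ sends $P_{j-1}\cap N_{j+1}$ into $N_j$. So there is an operator $s_Y$ such that $s_Yq-qs$ has rank at most $\tau$ on $P_{j-1}$. For a word of length $t$, the corresponding difference has rank at most $t\tau$ on $P_{j-t}$.

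The map $y$ kills $\mathcal I$, and $qP_{j-L}$ has codimension at most $\tau$. Thus every relation from Step 1 of the construction has rank $O(\tau)$ on $Y$. After changes of that rank, the oracle letters are invertible on $Y$.

*Step 2: comparing with the true oracles.* The maps $D\to Y\to V/D'$ are $O(\delta)$-isomorphisms. Inserting $w_Y$ between them gives $y(w)$ up to rank $O(k\tau)$. By (3.1), the graph of $D\to Y$ has expected boundary $O(\delta)$ under $w$.

Lemma 5 now gives $U\subseteq Y\oplus V$ with negligible boundary under all oracles. The space $A_0=\operatorname{pr}_YU$ has codimension $O(\delta)$, and $B_0=U\cap Y$ has dimension $O(\delta)$. The oracles are nearly correct on $A_0/B_0$, but the unknowns need not preserve this subquotient. The next two steps repair this for one copy.

*Step 3: almost invariant pairs.* Fix a copy $j$. Call a sequence of pairs $(A',B')$ *good* if it has the form $(\operatorname{pr}_YU',U'\cap Y)$, where $U'\subseteq Y\oplus(E\otimes W'')$ for some $W''$, and $U'$ has negligible boundary under every $\rho^{(j)}_Y\oplus\rho$. The pair $(A_0,B_0)$ is good.

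Good pairs are closed under componentwise intersection and sum. Given witnesses $U'$ and $U''$, use
$$\{(\xi,z,z'):(\xi,z)\in U',\ (\xi,z')\in U''\}$$
for the intersection and
$$\{(\xi+\xi',z,z'):(\xi,z)\in U',\ (\xi',z')\in U''\}$$
for the sum. They are also closed under images and preimages by a letter $x$ of any copy $i\perp j$, because $x$ commutes with the $\rho^{(j)}_Y$ up to negligible rank.

Give a good pair the coordinates $a=\lim\operatorname{codim}A'/\delta$ and $b=\lim\dim B'/\delta$, and consider the pairs for which both are finite. The function $\mu\mapsto\inf(a+\mu b)$ is concave. Choose a point of differentiability $\mu\in(0,1/h)$. As $\epsilon\to0$, the coordinates of all $\epsilon$-minimizers converge to one point.

Let $(A^+,B^+)$ be an $\epsilon$-minimizer, with coordinates $(a,b)$. The good pairs
$$(A^+\cap x^{-1}A^+,\ B^+\cap x^{-1}B^+),\qquad(A^++xA^+,\ B^++xB^+)$$
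have coordinates $(a,b)\pm\lim(\partial_xA^+,-\partial_xB^+)/\delta$. Both are therefore $2\epsilon$-minimizers. Taking $\epsilon<1/h$ small enough, we get $\partial_xA^+,\partial_xB^+\le\delta/h^2$ for all such $x$.

In the same way, choose $(A^-,B^-)$ nearly minimizing $\mu'a+b$ for some $\mu'\in(0,1/h)$.

Compare $(A^+,B^+)$ with its sum with $(A_0,B_0)$. Compare $(A^-,B^-)$ with its intersection with $(A_0,B_0)$. Near-minimality gives
$$\dim A_0/(A_0\cap A^+)=O(\delta/h),\qquad\dim B^-/(B_0\cap B^-)=O(\delta/h).$$

Set $A_j=A^-$ and $B_j=B^++B^-$. The pair
$$(\bar A_j,\bar B_j)=\big((A_0\cap A^+)+A^-,\ (B_0\cap B^+)+B^-\big)$$
is good. Up to $O(\delta/h)$ dimensions, $\bar A_j$ contains $A_0+A_j$, and $\bar B_j$ is contained in $B_0\cap B_j$.

*Step 4: choosing a copy.* Put $t=\delta r/h$. Apply Lemma 11 to the subspaces $B_0\cap B_j$ of $B_0$, and to the annihilators of $A_0+A_j$ in $(Y/A_0)^*$. For some $i$, both resulting summands are $O(t)$. Define
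$$A^*=\bigcap_{j\perp i}A_j,\qquad B^*=\sum_{j\perp i}B_j.$$
Up to $O(t)$ dimensions, we have $A^*\subseteq\bar A_i$ and $\bar B_i\subseteq B^*$.

Both $A^*$ and $B^*$ have boundary $O(\delta/h)$ under every letter of copy $i$. So these letters act on $Y^*=(A^*+B^*)/B^*$ and satisfy the relations of $\mathcal S$ up to rank $O(t)$. All coordinates were finite and $\delta/\dim V\to0$, so $\dim Y^*/\dim V\to1$.

Let $U'\subseteq Y\oplus Z$, with $Z=E\otimes W''$, witness that $(\bar A_i,\bar B_i)$ is good. The subspace $(U'\cap(A^*\oplus Z))+B^*$ has boundary $O(t)$ under the oracles of copy $i$. Its subquotient of $Y$ is $O(t)$-close to $Y^*$. Since the oracles include $\sigma_E$, its subquotient of $Z$ is $O(t)$-close to a product $E\otimes W^*$ carrying the true oracles.

Transport the unknowns from $Y^*$ to $E\otimes W^*$. All relations have rank $O(t)$, which is a contradiction when $C_1$ exceeds the implied constant. ∎

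To finish Theorem 10, choose $C$ in Lemma 11 larger than twice the product of the constants in Lemmas 9, 12 and 13. Then choose $k$ by Lemma 13, and finally choose $\eta_0$ small enough for both lemmas. These choices and the instance lists are a finite amount of data, which we build into the transformation. ∎

# 4 From Matrix Equations to Networks

In this chapter, we remove the oracles, make the construction refer to itself, and translate the result into a network.

## 4.1 Removing the Oracles

A *presentation* is a finite list of variables and of relations of the forms $x+y=z$, $xy=z$, $x=1$ and $x=\zeta$. Its size is the number of variables and relations. Assignments and defects are defined as before, with no register. Any formula can be put into this form with one variable per gate, losing at most a factor of its length in the defect.

We need commuting algebras to be stable with polynomial loss. The differentiation step below also appears in work on tensor ranks [7].

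**Lemma 14.** *Let each of $\mathcal B_1,\dots,\mathcal B_n$ be $\Bbbk^2$ or $M_2(\Bbbk)$. Suppose operators for their standard bases satisfy the unit, multiplication and mutual commutation relations up to rank $\delta$. Then they are $O(n^{O(1)}\delta)$-close to a representation of $\bigotimes\mathcal B_i$.*

*Proof.* For one factor, the images of the errors span an invariant subspace, and the quotient is a representation.

Each factor is spanned by its finite group of $F_0$-units. Represent tuples of such units by ordered products of the given operators. Products from disjoint sets of factors commute up to rank $O(n^2\delta)$.

Suppose two disjoint blocks of factors, with tensor products $\mathcal A_1,\mathcal A_2$, have representations $\pi_1,\pi_2$ on $V_1,V_2$ that are $\epsilon$-close to these products, where $\epsilon\ge n^2\delta$. We find a joint representation that is $O(\epsilon)$-close. Merging along a binary tree then proves the lemma.

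Choose $f:V_2\to V_1$ and $f':V_1\to V_2$ that are inverse up to rank $O(\epsilon)$ and compatible with the given identifications. Put $y_0(b)=f\pi_2(b)f'$. By Lemma 4(2) on $V_2$, each $\pi_1(g)$ commutes with every $y_0(b)$ up to rank $O(\epsilon)$. The same then holds for a generic element $z$ of $\mathcal A_2$, over its function field.

Apply Lemma 4(2) over that field to write
$$y_0(z)=c(z)+P(z)Q(z).$$
Here $c(z)$ commutes with $\pi_1$, and the product has inner dimension $O(\epsilon)$. Differentiate in direction $b$ at a point $z_0$ where all entries are regular:
$$y_0(b)=dc(b)+dP(b)\,Q(z_0)+P(z_0)\,dQ(b).$$

The map $y=dc$ is linear and commutes with $\pi_1$. On $R\times R$ matrices, it differs from $y_0$ by rank $O(R\epsilon)$. Hence it satisfies (2.1) with error $O(\epsilon)$.

Decompose $V_1=\bigoplus E_\alpha\otimes W_\alpha$, where the $E_\alpha$ are the simple $\mathcal A_1$-modules. Then $y=\bigoplus1\otimes y_\alpha$. The errors $\delta_\alpha$ of the $y_\alpha$ in (2.1) satisfy $\sum\delta_\alpha\dim E_\alpha=O(\epsilon)$. Lemma 6, applied to the $F_0$-form of $\mathcal A_2$, replaces each $W_\alpha$ by an $O(\delta_\alpha)$-close $\mathcal A_2$-module. This gives the joint representation. ∎

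We use Shamir's theorem [27] in its standard uniform form. The value of a Boolean function computed by a given program in space $s$ has a public-coin interactive proof. Its verifier runs in time polynomial in $s$ and the lengths of the program and input. An honest prover is always accepted, and a false claim is accepted with probability at most $1/2$.

**Lemma 15.** *There is a constant $a\ge1$ with the following property. Let $s\ge2$. Suppose a system of size $L_0$ has register length at most $s$, and a given program of length at most $s$ evaluates its oracles in space $s$. Then one can print a presentation of size at most $s^a$, in work space $O(\log s)$ and without running the program, such that:*

1. *if the system is solvable, so is the presentation;*
2. *an assignment of the presentation with defect $\eta\le s^{-a}$ and dimension $d$ gives one of the system with defect at most $s^a\eta$ and dimension at most $2d$.*

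*Proof.* Embed the basis of $E$ in $\{0,1\}^{N'}$, where $N'=\lceil\log_2\dim E\rceil$. Extend the oracles by the identity, and let $\pi$ project onto $E$.

By Beneš routing [2], each oracle permutation is a product of $2N'-1$ maps that flip one bit under the control of the others. The control functions are computable in space $s^{O(1)}$, since each of the $N'$ levels of the routing only requires two-coloring even cycles, which is done by walking around them. Thus $\pi$ and the oracles are formulas of polynomial length in one-bit matrix units and diagonal Boolean functions computable in polynomial space.

Take variables and relations for $N'$ commuting copies of $M_2$. Call their diagonal idempotents the input bits. For each required function $f$, take a protocol whose first message is the claimed value of $f$, and add the following.

* Idempotents for all transcript bits and all gates of the verifier's circuit. They commute with each other and with the input bits, they satisfy the gate equations, and the output gate is $1$.
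* For each coin $z$, an involution that conjugates $z$ to $1-z$ and commutes with the input bits and all earlier transcript bits.

Substitute the claimed values for the functions, and impose $r(\rho,\pi x\pi)\pi=0$ for each relation $r$ of the system. Circuits for a fixed polynomial-time verifier can be printed in logarithmic space. Tensoring a solution with the coin spaces and using honest provers gives (1).

For (2), let $\Delta$ denote any quantity bounded by $s^{O(1)}\eta d$. By Lemma 14, the idempotents of one protocol are $\Delta$-close to commuting ones. Their joint eigenspace dimensions form a measure on inputs, transcripts and gate values.

Fix a coin. Its involution almost intertwines the bits up to that coin with the same bits with the coin complemented. By Lemma 4(2), there is an exact intertwiner that is a $\Delta$-isomorphism. So the corresponding marginal is invariant under flipping the coin, up to $\Delta$ in total variation.

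Replacing the coins one at a time by uniform ones, we see that the measure on inputs and transcripts is within $\Delta$ of one produced by a randomized prover. The gate equations give rejection mass at most $\Delta$. Hence false claims have mass at most $\Delta$.

Lemma 14 also makes the copies of $M_2$ exact. Lemma 4(2) compares the two exact representations of the input bits. It follows that each claimed value is within rank $\Delta$ of the true diagonal function. The oracle formulas are therefore correct up to rank $\Delta$. Restricting to the image of $\pi$ proves (2). ∎

## 4.2 Compression

Call a program $e$ *tame at $n$* if, on input $n$, it prints a presentation $P_e(n)$ of size at most $2^n$ in work space at most $2^{\sqrt n}$.

**Theorem 16.** *There are a constant $n_0$ and an algorithm that, given $e$ and $n\ge\max(n_0,|e|)$, prints a presentation $Q$ of size at most $2^n$ in work space $n^{O(1)}$. If $e$ is tame at $n+1$, then:*

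1. *if $P_e(n+1)$ is solvable, so is $Q$;*
2. *an assignment of $Q$ with defect at most $2^{-n}$ gives one of $P_e(n+1)$ with defect at most $2^{-n-1}$ and strictly smaller dimension.*

*Proof.* Pad $P_e(n+1)$ to exactly $2^{n+2}$ variables and $2^{n+2}$ relations of each form. It is then a $2^{n+2}$-balanced indexed system with four templates and no register. Pack it by Lemma 9. The resulting register has length $O(n)$. Its oracles are evaluated in space $2^{O(\sqrt n)}$, by counting occurrences and rerunning $e$ whenever a bit of the presentation is needed.

Let $L\ge L_0$ bound the size of this system. Apply Theorem 10 with $A=20\lceil a\rceil$ a total of $j$ times, where $j$ is least with $m^{Aj}\ge2^{4n}$. The register length becomes $O(n2^{4n/A})$. For large $n$, the oracles are evaluated in space at most $s=\lfloor2^{n/(2a)}\rfloor$, by a program of length $n^{O(1)}$. Let $Q$ be the presentation from Lemma 15.

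Each step preserves solvability, which gives (1). For (2), Lemma 15 gives defect at most $2^{-n/2}\le\eta_0$. The $j$ amplification steps reduce it to at most $2^{-4n}$. Unpacking and passing from averages to maxima cost a factor $O(2^{2n})$. The dimension at most doubles in the first step and then shrinks by a factor of at least $4$. ∎

**Corollary 17.** *From $\mathsf M$, one can compute a presentation $P$ and a rational $\eta>0$ such that $P$ is solvable if $\mathsf M$ halts, and has no assignment of defect at most $\eta$ otherwise.*

*Proof.* By the recursion theorem, construct a program $e$ that behaves as follows on input $n$. If $\mathsf M$ halts within $n$ steps, it prints the presentation $x=1$. Otherwise it runs the algorithm of Theorem 16 on $(e,n)$. It uses polynomial space, so it is tame at every $n\ge n_1$, for a computable $n_1\ge\max(n_0,|e|)$. Take $P=P_e(n_1)$ and $\eta=2^{-n_1}$.

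If $\mathsf M$ halts, then $P$ is solvable by downward induction on $n$. If it does not, an assignment of defect at most $\eta$ would give an infinite strictly decreasing sequence of positive dimensions. ∎

## 4.3 Proof of Theorem 1

**Step 1: integer coefficients.** Replace $\zeta$ in $P$ by a variable $z$. Require $z$ to commute with all variables and to satisfy the minimal polynomial of $\zeta$, and add the relation $p\cdot1=0$. Call the result $P'$.

A solution of $P$ lies over a finite field, and restriction of scalars gives a solution of $P'$ over $\mathbb F_p$.

Conversely, let $P'$ have an assignment of sufficiently small defect $\eta'$ over a finite field. The characteristic must be $p$. Over $\Bbbk$, some eigenspace of $z$, for a conjugate of $\zeta$, has a constant fraction of the dimension and relative boundary $O(\eta')$. Restricting to it and applying a field automorphism gives an assignment of $P$ with defect $O(\eta')$.

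**Step 2: index coding.** In an index coding instance, receiver $i$ wants message $i$ and knows all other messages outside a set $I(i)\not\ni i$. A linear code amounts to $k$-dimensional subspaces $V_i\subseteq F^u$ with
$$V_i\cap\sum_{j\in I(i)}V_j=0.$$
Let $\beta_F$ be the infimum of $u/k$.

We encode $P'$ by the von Staudt construction, as in [17, 18]. For a solution on a space $W$ of dimension $k$, let $e_1,e_2,e_3$ be the coordinate embeddings into $W^3$. For each variable $x$ and for $x=1$, consider
$$E_i=e_iW,\qquad G_{ij}(x)=(e_i-e_jx)W\quad(i<j),\qquad H(x)=(e_1-e_2-e_3x)W.$$

These subspaces satisfy the following *independence conditions*:

- $E_2$ is independent of $E_1$, and $E_3$ is independent of $E_1+E_2$;
- $G_{ij}(x)$ is independent of $E_j$, and $G_{ij}(1)$ is independent of $E_i$;
- $H(x)$ is independent of $E_2+E_3$.

They also satisfy *span conditions*, which say that each of the following triples spans at most $2k$ dimensions:

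- $\{E_i,E_j,G_{ij}(x)\}$, $\{G_{12}(1),E_3,H(x)\}$ and $\{G_{13}(x),E_2,H(x)\}$;
- $\{G_{12}(y),G_{23}(x),G_{13}(z)\}$ for each relation $xy=z$, where we include $x\cdot1=x$ and $1\cdot x=x$ and read $x=1$ as $1\cdot1=x$;
- $\{H(x),G_{23}(y),G_{13}(z)\}$ for each relation $x+y=z$.

Conversely, suppose $k$-dimensional subspaces of $F^u$, with $u\le(3+\epsilon)k$, satisfy all these conditions up to $\epsilon k$ dimensions. Up to $O(\epsilon k)$, the ambient space is $E_1\oplus E_2\oplus E_3$ and the other subspaces are graphs. Identify the $E_i$ through $G_{12}(1)$ and $G_{23}(1)$. The span conditions then say that the graphs attached to each variable define the same operator, and that the relations hold, up to rank $O(\epsilon k)$. So $P'$ has an assignment of defect $O(\epsilon)$.

We enforce the conditions with auxiliary messages, following Maleki, Cadambe and Jafar [23].

- Each subspace above gets a message with $I=\emptyset$.
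- To make a set $T$ span at most $sk$ dimensions, add $3-s$ messages. The set $I$ of each consists of $T$ and the earlier ones among them.
- To make a subspace independent of a set $T$, add a message with $I=T$. Require it and the given subspace to span at most $k$ dimensions.

A code with $u\le(3+\epsilon)k$ satisfies every condition up to $\epsilon k$. An exact solution extends to a code with $u=3k$ by choosing complements.

We have therefore computed an instance and a rational $\epsilon_0>0$ with the following properties. If $\mathsf M$ halts, there is a code over $\mathbb F_p$ with $u=3k$. Otherwise, $\beta_F\ge3+\epsilon_0$ for every finite field $F$.

**Step 3: widening the gap.** We use the lexicographic product of Blasiak, Kleinberg and Lubetzky [3]. Its messages are pairs $(i,j)$, and $I(i,j)$ consists of the pairs $(i',j')$ with $i'\in I(i)$, or with $i'=i$ and $j'\in I(j)$. Tensor products of codes are codes for the product.

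Conversely, take a code $(V_{ij})$ for the product of instances with values $\beta_1,\beta_2$, and put $V_i=\sum_jV_{ij}$. Modulo $\sum_{i'\in I(i)}V_{i'}$, the $V_{ij}$ form a code for the second instance. So $V_i$ contains a subspace of dimension $\lceil\beta_2k\rceil$ independent of that sum. These subspaces form a code for the first instance. Hence $u\ge\beta_1\beta_2k$.

Take the $j$-th power of our instance, where $(3/(3+\epsilon_0))^j\le\varepsilon$. Form a network in which all sources feed one edge whose end node feeds all receivers. Add a direct edge for each piece of side information, and give all edges capacity $3^j$.

If $\mathsf M$ halts, this network is vector-linearly solvable over $\mathbb F_p$, and hence over its finite extensions. Otherwise, any linear solution with every $k_i\ge k$ gives an index code with $u=3^jn$, so $k/n\le\varepsilon$. ∎

## 4.4 Discussion and Conclusion

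The routing capacity region and Kim's inner polytope are computable because each is built from finitely many elementary solutions. We have shown that no computable finite supply of linear codes comes within a constant factor of the linear capacity on all networks. In particular, the block length needed to reach a fixed fraction of the linear capacity has no computable bound in terms of the network.

Our theorem concerns linear codes, and our networks have a growing number of messages. It does not determine what happens when the number of messages and the capacities at the terminals are bounded. It also does not characterize the convex sets that occur as linear coding capacity regions.

# Appendix A: Proof of Theorem 7

**The group.** The group $\mathrm{Sp}(2,1)$ has a torsion-free cocompact lattice [4]. A finitely generated linear group in characteristic zero has, for almost every prime $\ell$, a finite-index subgroup that is residually a finite $\ell$-group [29, Theorem 4.7]. Let $\Gamma$ be such a subgroup of the lattice, with $\ell\ne p$.

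If (2) failed, then $\Bbbk[\Gamma]$ would embed in a product of matrix algebras of bounded degree and would satisfy a polynomial identity. This is impossible, because $\Gamma$ contains a nonabelian free group.

For (1), we use two published facts.

* The quaternionic hyperbolic plane $\mathbb H$, on which $\Gamma$ acts, is Einstein with negative Ricci curvature. It has an invariant parallel $4$-form $\Phi$ whose stabilizer in $\mathrm{GL}_8(\mathbb R)$ is the compact group $\mathrm{Sp}(2)\mathrm{Sp}(1)$ [26, Chapter 9].
* [13, Lemma 1.1, Theorems 2.4 and 6.4] Consider a Lipschitz map from a compact Riemannian manifold with boundary to a locally finite Euclidean building. There is an energy minimizer $u$ with the same boundary values, and it is locally Lipschitz in the interior. Off a closed singular set of codimension at least two, $u$ maps locally into a flat. On each compact interior domain, there are Lipschitz functions $0\le\psi_i\le1$ that vanish near the singular set, tend to $1$ off it, and satisfy $\int|\nabla du|\,|\nabla\psi_i|\to0$.

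Gromov and Schoen combine these facts with Corlette's formula [8]. We run their argument on a cylinder to obtain a constant independent of the building.

**Claim.** *There is $T$ with the following property. Let $M$ be a finite cover of $\Gamma\backslash\mathbb H$, and let $u_0$ be a Lipschitz map from $M$ to a locally finite Euclidean building, with energy $\mathcal E(u_0)$. Then some Lipschitz map $u_1$ satisfies $\mathcal E(u_1)\le\mathcal E(u_0)/4$ and $\int_M|u_0,u_1|^2\le T^2\mathcal E(u_0)$.*

*Proof.* Let $u$ minimize energy on $M\times[0,T]$, with value $u_0$ at both ends. Then $\mathcal E(u)\le T\mathcal E(u_0)$. Near a regular point, let $\alpha$ be the differential of a Euclidean coordinate of $u$. It is closed and coclosed, so $H=\nabla\alpha$ is symmetric and traceless.

Wedging with a parallel form commutes with the Laplacian, so $dd^*(\Phi\wedge\alpha)=0$. Hence $|d^*(\Phi\wedge\alpha)|^2$ is the divergence of a vector field bilinear in $\alpha$ and $H$.

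Up to sign, $d^*(\Phi\wedge\alpha)=\sum H_{ab}\,e^b\wedge\iota_a\Phi$. Suppose this vanishes. The block of $H$ along $M$ is then zero, since the stabilizer of $\Phi$ is compact. The mixed block is zero, since $\iota_v\Phi\ne0$ for every nonzero $v$ tangent to $M$. The last entry is zero by the trace condition. Therefore $|d^*(\Phi\wedge\alpha)|^2\ge c|H|^2$ for an absolute constant $c>0$.

Sum over the coordinates of $u$; the sums do not depend on the choice of flat. Together with Bochner's formula, this gives vector fields $Z_1,Z_2$ on the regular set with
$$|\nabla du|^2\le\operatorname{div}Z_1,\qquad c'|d_Mu|^2=|\nabla du|^2-\operatorname{div}Z_2,\qquad|Z_1|,|Z_2|\le C|du|\,|\nabla du|.$$
The constants $c',C>0$ are absolute.

Let $\varphi(t)$ be supported in $(0,T)$, equal to $1$ on the middle third, with $|\varphi'|\le4/T$. Integrate both formulas against $\varphi^2\psi_i$ and apply Cauchy–Schwarz. The terms containing $\nabla\psi_i$ tend to zero, because $|du|$ is bounded on the support of $\varphi$. We obtain
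$$\int\varphi^2\big(|\nabla du|^2+|d_Mu|^2\big)=O\Big(\int\varphi'^2|du|^2\Big)=O\big(\mathcal E(u_0)/T\big).$$

Some middle slice $u_1$ thus has energy $O(\mathcal E(u_0)/T^2)$. Its squared $L^2$ distance from $u_0$ is at most $T\mathcal E(u)$. Take $T$ large. ∎

Iterating the claim on a connected $M$ gives maps whose energies tend to zero and whose $L^2$ distances from $u_0$ are $O(\sqrt{\mathcal E(u_0)})$. Hence, for independent uniform points $x,x'\in M$,
$$\mathbb E\,|u_0(x),u_0(x')|^2=O\big(\mathcal E(u_0)/\operatorname{vol}M\big).\tag{A.1}$$

Now let $\Gamma$ act on $V$ over a finite field $F$, with finite image $G$ and kernel $\Gamma'$. Let $\partial_SU=\delta$. To a subspace $U'$, associate the lattice $U'+tV[[t]]$, viewed as a point of the Bruhat–Tits building of $\mathrm{PGL}(V\otimes F((t)))$. For two subspaces of equal dimension, a common adapted basis shows that the squared distance between their points is $d(U',U'')$.

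Fix a $\Gamma$-invariant triangulation of $\mathbb H$. Send one vertex of each orbit to the point of $U$, and extend equivariantly by geodesic coning. The resulting map is $O(\sqrt\delta)$-Lipschitz and descends to $M=\Gamma'\backslash\mathbb H$. On the $g$-th translate of a fixed bounded fundamental domain, it stays within $O(\sqrt\delta)$ of the point of $gU$.

By (A.1), $\mathbb E_{g\in G}\,d(U,gU)=O(\delta)$. Lemma 4(1) completes the proof. ∎
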